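# Minimax Regret for Multi-Episode Group Decision-Making with Low-Rank Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of representation-guided group decision-making. A coordinator plays one plan per round for $N$ participants, whose preferences have rank $r$ in a $k$-dimensional feature space. It aims to minimize the largest gap between a participant's utility and that participant's own optimum. The existing guarantee assumes a warm start, contraction of alternating minimization, and excitation of the played plans. We give a spectral coordinator that needs none of these. In the realizable model its regret over $n$ rounds has leading term $\tilde O(D^{1/3}n^{2/3})$, where

$$D=\min\big\{k^2,\ r^2+\ell k\sqrt{k(N+k)}\big\}$$

and $\ell$ bounds the leverage of a participant. If the participants are diverse and the played plans have excitation $\gamma$, the same coordinator attains $\tilde O(\sqrt{(r+\ell k)n/\gamma})$ without knowing $\gamma$. This reduces the earlier representation term by a factor of at least $\sqrt{rk}$. Lower bounds match both rates up to logarithms, jointly in all parameters, for $r\ge3$, $\ell\ge10r/N$ and long horizons.

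## 1 Introduction

A group that meets repeatedly faces new options each time, while its members' preferences persist. Anonymous (2026), cited below as RGPL, models this as a bilinear bandit. Options are embedded by a pretrained encoder, utilities factor through an unknown rank-$r$ probe, and a plan is scored by its worst participant's divergence from their own optimum.

Theorem 1 of RGPL bounds the regret by order $\sqrt n$, plus a misspecification term. It assumes that the initial probe lies in a good basin, that every refit contracts the error, and that the played plans excite every feature direction. It comes with no lower bound. We ask what can be achieved without these assumptions, and what the correct rate is when excitation does hold.

Our contributions are as follows.

- *A guarantee with no trajectory assumptions.* Theorem 1(a) bounds the regret for arbitrary, adaptively chosen options. For a balanced group, with $\ell\asymp r/N$, the complexity is $D\asymp r^2+rk^{3/2}/\sqrt N+rk^2/N$. Once $N\ge k^3/r^2$, the feature dimension disappears from the leading term.

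- *A sharper bound under excitation.* Theorem 1(b) dispenses with the warm start and the contraction hypothesis. It divides RGPL's representation term by at least $\sqrt{rk}$ and its misspecification term by at least $\sqrt k$.

- *Matching lower bounds.* Theorem 2 shows that every term of $D$ is necessary and that the improved $\sqrt n$ rate is optimal. In particular, no coordinator has a general $\sqrt n$ guarantee without excitation.

The main technical step is a closed-form confidence interval for each participant's utility (Lemma 4). It is valid under adaptive sampling and needs no eigengap. Its squared widths sum to $\tilde O(D)$, although the low-rank subspace may never be identified.

## 2 Related Work

RGPL is the closest work, and we keep its model and regret. Shang et al. (2020) study finite-armed bandits with vector losses measured against each coordinate's best arm. For a regret that takes the maximum after summing over rounds, they prove the rate $n^{2/3}$. That exponent and its cause, the cost of learning the individual optima, are their discovery. Our lower bound builds on their device of two compromise actions and a costly informative action. The exponent also appears in linear partial monitoring (Kirschner et al., 2020), where the objective is linear in the parameter, unlike ours. Neither work determines the dependence on rank, dimension and group size.

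Multi-task linear bandits share a low-rank parameter matrix but choose a separate action for each task (Hu et al., 2021; Lin & Moothedath, 2026). For arbitrary action sets, Hu et al. obtain task-averaged regret $\tilde O(\sqrt{(rk+rk^2/N)n})$ through nonconvex least squares. Their confidence set controls a sum over tasks, whereas our objective requires control of every participant. For balanced groups, $D$ is at most of order $rk+rk^2/N$ and can be smaller by a factor $k/r$. This gain uses the shared plan, so we make no claim about their setting.

Row-wise subspace recovery under independent sampling is studied by Cai et al. (2021) and applied to bandits by Jedra et al. (2024). The scale $\sqrt{Nk}$ is familiar from one-sided subspace estimation (Cai & Zhang, 2018). Our estimator combines a cross-product of half-sample estimates, as in Kong et al. (2020), with matrix shrinkage in the spirit of Efron & Morris (1972). The halves are balanced by a barrier argument inspired by Batson et al. (2012) and Cohen et al. (2016).

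Exploring only when a prediction cannot be certified is the principle of KWIK learning and selective sampling (Li et al., 2008; Cesa-Bianchi et al., 2009). Jin (2026) proves linear-bandit lower bounds with menus placed in a subspace chosen from the posterior, an idea that also appears in our Theorem 2(a).

## 3 Methods: A Certify-or-Explore Coordinator

### 3.1 Setting

There are $E$ episodes of $T$ rounds, and $n=ET$. In round $t$ the coordinator sees the episode's finite menu $\mathcal X_t$ of plans, plays $x_t\in\mathcal X_t$, and observes $y_{i,t}=U_{i,t}(x_t)+\eta_{i,t}$ for every $i\in[N]$. Menus may depend on the past. The regret is

$$R_n=\sum_{t=1}^n\Big(\Phi_t(x_t)-\min_{x\in\mathcal X_t}\Phi_t(x)\Big),\qquad \Phi_t(x)=\max_i\Big(\max_{z\in\mathcal X_t}U_{i,t}(z)-U_{i,t}(x)\Big).$$

We write $x$ both for a plan and for its feature vector in $\mathbb R^k$. The model has two parts.

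**(M1) Approximate low rank.** There is a fixed $\Theta=[\theta_1,\dots,\theta_N]\in\mathbb R^{k\times N}$ of rank at most $r\le\min\{k,N\}$ such that

$$\|\theta_i\|\le S,\qquad \|x\|\le H,\qquad |U_{i,t}(x)-\theta_i^\top x|\le\varepsilon .$$

Given the past and $x_t$, the noise satisfies $\mathbb E\,e^{\langle u,\eta_t\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^N$.

**(M2) Leverage.** For a known $\ell\in[r/N,1]$ and all $i$, $\ \theta_i\theta_i^\top\preceq\ell\,\Theta\Theta^\top$.

The choice $\ell=1$ is always valid. RGPL's participant-diversity constant $\gamma_\phi$ gives $\ell=\min\{1,S^2/(N\gamma_\phi)\}$. Appendix B.1 derives our model from RGPL's.

A run is *$(\gamma,T_0)$-exciting* if $\sum_{s\le t}x_sx_s^\top\succeq\gamma tI$ for all $T_0\le t\le n$. This is RGPL's condition (A3)(i). For a failure probability $\delta\in(0,1)$, put

$$B=SH,\qquad q=\sqrt{k(N+k)},\qquad D=\min\{k^2,\ r^2+\ell kq\},$$

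$$\rho=\frac{\sigma^2}{NS^2},\qquad \chi=1+\frac{nH^2}{\rho},\qquad L=\log\frac{8nN\chi}{\delta}.$$

Let $\Gamma=\sqrt k$ if $D=k^2$, and $\Gamma=\sqrt{k\ell N}+k\ell N/\sqrt D$ otherwise.

### 3.2 Coordinator

The coordinator has three components. The absolute constants $c_0,c_1$ are fixed in Appendix B.2.

*(i) Balanced buffers.* A buffer has two halves, whose Gram matrices start at $V_1=V_2=\rho I$. To insert $(x,y)$, form $K_1=3V_1-V_2$ and $K_2=3V_2-V_1$. Choose the half $j$ that maximizes $u=x^\top K_j^{-1}x$, and give the pair weight $\omega=\min\{1,(3u)^{-1/2}\}$. Store it in half $j$ and add $\omega^2xx^\top$ to $V_j$.

For a buffer holding $m$ pairs, let $V=V_1+V_2$ and $\tilde x=V^{-1/2}x$. Define

$$Y=V^{-1/2}\sum_s\omega_s^2x_sy_s^\top,\qquad Y_j=V^{1/2}V_j^{-1}\sum_{s\in\text{half }j}\omega_s^2x_sy_s^\top,\qquad G=\tfrac12(Y_1Y_2^\top+Y_2Y_1^\top).$$

The cross-product removes the unknown noise variances from $G$. Define the radii

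$$\alpha=c_0(\sigma\sqrt{rL}+\varepsilon\sqrt m),\qquad \zeta=c_0\sigma\sqrt{kL},\qquad \nu=c_0(\sigma\sqrt{kL}+\varepsilon\sqrt{Nm}),$$

$$\tau=\nu^2+c_0\big(\sigma^2qL+\sigma\varepsilon N\sqrt{mL}+\varepsilon^2Nm\big),$$

and set $A=2G+4\tau I$. If $A$ is not positive definite, replace it by $\tau I$. This never happens on the good event of the analysis.

*(ii) Shrinkage estimator.* With $\lambda=(\alpha^2+\zeta\sqrt{8\ell\tau})/\ell$ and $F=A(A+\lambda I)^{-1}$, set

$$\hat\Theta^{\rm sh}=V^{-1/2}FY,\qquad w^{\rm sh}(x)=3\sqrt{\ell\lambda\,\tilde x^\top F\tilde x}.\tag{1}$$

When $D=k^2$, use ridge regression instead: $\hat\Theta^{\rm sh}=V^{-1/2}Y$ and $w^{\rm sh}(x)=(\alpha+\zeta)\|\tilde x\|$.

*(iii) Truncation estimator.* Let $\hat\Pi$ project onto the top $r$ eigenvectors of $A$, and let $s^2$ be the $r$-th largest eigenvalue of $A$. Set

$$\hat\Theta^{\rm tr}=V^{-1/2}\hat\Pi Y,\qquad w^{\rm tr}(x)=\Big(\alpha+\sqrt\ell\,\nu+\frac{5\sqrt\ell\,\tau+\zeta\sqrt{8\tau}}{s}\Big)\|\tilde x\|.\tag{2}$$

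**Algorithm 1: Certify-or-explore coordinator**

Start with two empty buffers, $\mathcal B^{\rm all}$ and $\mathcal B^{\rm exp}$. In round $t$:

1. Compute the shrinkage estimator from $\mathcal B^{\rm exp}$ and the truncation estimator from $\mathcal B^{\rm all}$. Let $\bar w_t^{\rm sh}$ and $\bar w_t^{\rm tr}$ be their largest widths on $\mathcal X_t$.
2. Set $\Delta_t=(B\sigma^2DL^2/t)^{1/3}+c_1\Gamma\varepsilon\sqrt L$.
3. *Certify.* If $\min\{\bar w_t^{\rm sh},\bar w_t^{\rm tr}\}\le\Delta_t$, take the estimator attaining the minimum. Play a minimizer of $\max_i\max_{z\in\mathcal X_t}\hat\theta_i^\top(z-x)$ over $x\in\mathcal X_t$.
4. *Explore.* Otherwise play a maximizer of $w^{\rm sh}$ on $\mathcal X_t$, and insert $(x_t,y_t)$ into $\mathcal B^{\rm exp}$.
5. In both cases, insert $(x_t,y_t)$ into $\mathcal B^{\rm all}$.

Estimation uses only matrix products and $k\times k$ eigendecompositions. Optimization over plans is exact, as in the coordinator covered by RGPL's theorem. Below, $s_r(\cdot)$ is the $r$-th singular value and $\tilde O$ hides only absolute constants and powers of $L$.

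**Theorem 1.** *Assume (M1) and (M2). With probability at least $1-\delta$, Algorithm 1 satisfies both of the following.*

*(a) With no further condition,*

$$R_n\le\tilde O\Big((B\sigma^2D)^{1/3}n^{2/3}+\Gamma\varepsilon n+Bk\Big).\tag{3}$$

*(b) For all $\gamma,\gamma_\phi>0$ and $T_0\ge1$ such that $s_r(\Theta)^2\ge N\gamma_\phi/2$ and the run is $(\gamma,T_0)$-exciting,*

$$R_n\le\tilde O\left(\sigma H\sqrt{\frac{(r+\ell k)\,n}{\gamma}}+\varepsilon nH\sqrt{\frac{\ell N}{\gamma}}\right)+R_{\rm lo},\tag{4}$$

*where*

$$R_{\rm lo}=\tilde O\left(B\Big(T_0+\frac{kH^2}{\gamma}\Big)+\frac{\sigma^2Hq}{\gamma\sqrt{N\gamma_\phi}}+\frac{\sigma\varepsilon H\sqrt{(k+\ell N)n}}{\gamma\sqrt{\gamma_\phi}}\right).$$

Table 1 compares the leading terms. Taking traces in the excitation condition gives $H^2/\gamma\ge k$. The two factors removed are therefore at least $\sqrt{rk}$ and $\sqrt k$.

*Table 1: Leading terms up to logarithms, with $\ell=S^2/(N\gamma_\phi)\le1$.*

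| Term | RGPL, Theorem 1 | This paper | Matching lower bound |
|---|---|---|---|
| Preferences | $\sigma H\sqrt{rn/\gamma}$ | $\sigma H\sqrt{rn/\gamma}$ | Theorem 2(b) |
| Representation | $\sigma H\sqrt{\ell kn/\gamma}\cdot H\sqrt{r/\gamma}$ | $\sigma H\sqrt{\ell kn/\gamma}$ | Theorem 2(b) |
| Misspecification | $\varepsilon nH\sqrt{\ell N/\gamma}\cdot H/\sqrt\gamma$ | $\varepsilon nH\sqrt{\ell N/\gamma}$ | not claimed |
| Without excitation | no guarantee | $(B\sigma^2D)^{1/3}n^{2/3}$ | Theorem 2(a) |

As in RGPL, the remainder consists of terms polylogarithmic in $n$ and a term of order $\varepsilon\sqrt n$. We do not claim that our remainder is always the smaller one.

## 4 Optimality Results

Call an instance *admissible* if it satisfies (M1) with $\varepsilon=0$ and independent $\mathcal N(0,\sigma^2)$ noise, and $s_r(\Theta)^2\ge S^2/\ell$. Such an instance satisfies (M2), and it satisfies RGPL's diversity condition with $\gamma_\phi=S^2/(N\ell)$.

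**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $3\le r\le k$, $10r/N\le\ell\le1$, $T\ge1$, $S,H,\sigma>0$ and $0<\gamma\le H^2/(4k)$. For all sufficiently large $E$ and every coordinator:*

*(a) Some admissible instance has $\mathbb E R_n\ge c\,(B\sigma^2D)^{1/3}n^{2/3}$.*

*(b) Some admissible instance has $\mathbb E R_n\ge c\,\sigma H\sqrt{(r+\ell k)n/\gamma}$. Its menus are drawn in advance, and every possible run on it is $(\gamma,2kT)$-exciting.*

Theorem 1 with $\delta=1/n$ shows that both rates are minimax optimal up to logarithms. For balanced groups without excitation, there are three regimes:

$$D\asymp\begin{cases}rk^2/N,& r\lesssim N\le k,\\ rk^{3/2}/\sqrt N,& k\le N\le k^3/r^2,\\ r^2,& N\ge k^3/r^2.\end{cases}$$

In the hard instances, the true subspace lies within a vanishing angle of a known one. The lower bounds therefore persist even when a warm start is supplied.

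## 5 Conclusions

One spectral coordinator attains the minimax rate for low-rank group decisions both with and without excitation. Warm starts and contraction are unnecessary, while excitation changes the exponent from $2/3$ to $1/2$.

Some questions remain. Our lower bounds use one decision with exponentially many options, and Theorem 2(a) uses history-dependent menus. Small or fixed menus may allow a better dependence on $k$. We have not determined the optimal dependence on $\varepsilon$, and we do not analyze RGPL's practical alternating-minimization algorithm.

## A Notation Glossary

Matrix norms are operator norms, and $\lesssim$ hides absolute constants. The proofs use the following additional symbols.

| Symbol | Meaning |
|---|---|
| $\mathbf e_i$ | standard basis vector |
| $M=V^{1/2}\Theta$, $\ \mu_i=M\mathbf e_i$ | whitened parameter and its columns |
| $\Pi$, $\ \Pi^\perp=I-\Pi$ | projectors onto the range of $M$ and its complement |
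| $Q$ | fixed orthonormal basis of the range of $\Theta$ |
| $O\in\mathbb R^{N\times r}$ | fixed matrix with orthonormal columns and $\Theta=\Theta OO^\top$ |
| $\Xi_j=\sum_{s\in\text{half }j}\omega_s^2x_s\eta_s^\top$ | noise accumulated in half $j$ |
| $Z_j=V_j^{-1/2}\Xi_j$ | whitened noise of half $j$ |
| $z_i=V^{-1/2}(\Xi_1+\Xi_2)\mathbf e_i$ | whitened noise of participant $i$ |

## B Theory: Assumptions and Proofs

### B.1 Formal Assumptions

Assume RGPL's (A1) and (A5). In its notation, these say that utilities are within $\varepsilon_{\rm A1}$ of $\phi_i^\top W^\star H(x)$, with $\|\phi_i\|\le S$ and $W^\star W^{\star\top}=I_r$, and that $\|W^\star(I-P_{k_h}P_{k_h}^\top)\|\le\varepsilon_h$.

Take $k=k_h$, use the features $P_{k_h}^\top H(x)$, and set $\theta_i=P_{k_h}^\top W^{\star\top}\phi_i$. Then (M1) holds with $H=H_{\rm plan}$ and $\varepsilon=\varepsilon_{\rm A1}+SH\varepsilon_h$, which is RGPL's $\varepsilon_{\rm eff}$ up to its constant. One may instead take $k=d_h$ and no projection, in which case neither (A2) nor (A5) is needed.

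Our noise condition holds whenever the $N$ errors of a round are conditionally $\sigma$-sub-Gaussian in sequence, for example when they are independent. RGPL uses this property to obtain its pooled rate $\rho_\infty(Nt)$.

RGPL's (A3)(ii) states that $\sum_j\phi_j\phi_j^\top\succeq N\gamma_\phi I$. It gives

$$\phi_i\phi_i^\top\preceq S^2I\preceq\frac{S^2}{N\gamma_\phi}\sum_j\phi_j\phi_j^\top,$$

and taking traces gives $\gamma_\phi\le S^2/r$. So (M2) holds with $\ell=\min\{1,S^2/(N\gamma_\phi)\}$. With RGPL's standing condition $\varepsilon_h^2\le1/2$, it also gives $s_r(\Theta)^2\ge N\gamma_\phi/2$. Condition (A4) is never used.

### B.2 Proof of Theorem 1

Lemmas 1–5 concern either buffer. Since $\Pi=V^{1/2}Q(Q^\top VQ)^{-1}Q^\top V^{1/2}$, every $x\in\mathbb R^k$ satisfies

$$\|\Pi V^{-1/2}x\|=\|Q^\top x\|_{(Q^\top VQ)^{-1}}.\tag{5}$$

**Lemma 1 (Balanced splitting).** *At all times $V\preceq4V_j$ for $j=1,2$. At most $7kL$ insertions have $\omega<1$. Summing over insertions with $\omega=1$, with all quantities evaluated just before insertion,*

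$$\sum\|\tilde x\|^2\le2kL,\qquad\sum\|\Pi\tilde x\|^2\le2rL.$$

*Proof.* Initially $K_1=K_2=2\rho I$. An insertion adds $3\omega^2xx^\top$ to $K_j$ and subtracts $\omega^2xx^\top$ from the other matrix $K_{j'}$. Put $v=\omega^2u\le1/3$. By the choice of $j$, we have $\omega^2x^\top K_{j'}^{-1}x\le v$. Both matrices therefore stay positive definite, which gives $V\preceq4V_j$.

The product $\det K_1\det K_2$ is multiplied by at least $(1+3v)(1-v)\ge1+v$. This equals $4/3$ when $\omega<1$. Since $K_j\preceq3\rho\chi I$, the product grows by at most $e^{2kL}$ in total. So there are at most $2kL/\log(4/3)\le7kL$ such insertions.

If $\omega=1$, then $K_j\preceq3V$ gives $\|\tilde x\|^2\le3u\le1$. Hence $\|\tilde x\|^2\le2\log(1+\|\tilde x\|^2)$, which is twice the increase of $\log\det V$. The total increase is at most $kL$. By (5), the same argument for $Q^\top VQ$ gives the last bound. ∎

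We use the following result of Abbasi-Yadkori et al. (2011, Theorem 1). Let $g_t\in\mathbb R^p$ be predictable, let $\xi_t$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $\Lambda_t=\lambda_0I+\sum_{s\le t}g_sg_s^\top$ with $\lambda_0>0$. With probability at least $1-\delta'$, for all $t$,

$$\Big\|\sum_{s\le t}g_s\xi_s\Big\|_{\Lambda_t^{-1}}^2\le\sigma^2\big(\log\det(\Lambda_t/\lambda_0)+2\log(1/\delta')\big).\tag{6}$$

**Lemma 2 (Noise under a shared adaptive design).** *With probability at least $1-\delta/2$, at all times and for all $i,j$,*

$$\|z_i\|\lesssim\sigma\sqrt{kL},\qquad\|\Pi z_i\|\lesssim\sigma\sqrt{rL},\qquad\|Z_jO\|\lesssim\sigma\sqrt{kL},$$

$$\|Z_j\|\lesssim\sigma\sqrt{(N+k)L},\qquad\|Z_1Z_2^\top\|\lesssim\sigma^2qL.$$

*Proof.* Give weight zero to rounds that are not inserted. Weights and half labels are chosen before the noise, and $\omega_t\eta_t$ satisfies the noise condition of (M1). Allocate failure probability $\delta/10$ to each claim.

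The first two claims follow from (6) with features $\omega_tx_t$ and $\omega_tQ^\top x_t$, identity (5), and a union bound over $i$.

For the next two, apply (6) to half $j$ with noise $\omega_t\langle u,\eta_t\rangle$. Let $u$ range over a $1/2$-net of the unit sphere of the range of $O$, or of $\mathbb R^N$. These nets have at most $5^r$ and $5^N$ points, and they determine the operator norms within a factor 2.

For the last claim, fix unit vectors $a,b\in\mathbb R^k$ and put $X=\Xi_1\Xi_2^\top$. Only one half changes in a round. So the increment of $a^\top Xb$ in round $t$ is $\langle g_t,\omega_t\eta_t\rangle$, where

$$g_t=\omega_t(a^\top x_t)\,\Xi_{2,t-1}^\top b\quad\text{or}\quad g_t=\omega_t(b^\top x_t)\,\Xi_{1,t-1}^\top a$$

according to the half. In both cases $g_t$ is predictable. Take $\lambda_0=\sigma^2\rho^2$. On the event of the fourth claim, monotonicity of $V_1$ and $V_2$ gives

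$$\lambda_0+\sum_{s\le t}\|g_s\|^2\lesssim\sigma^2(N+k)L\,\|a\|_{V_1}^2\|b\|_{V_2}^2\le\lambda_0(N+k)L\chi^2.$$

Apply (6) in dimension one, with feature $\|g_t\|$ and noise $\langle g_t/\|g_t\|,\omega_t\eta_t\rangle$, taken to be zero if $g_t=0$. Take a union bound over pairs $a,b$ from a $1/(8\sqrt\chi)$-net of the unit sphere. There are $e^{O(kL)}$ such pairs. For all of them, at all times,

$$|a^\top Xb|\le\vartheta\,\|a\|_{V_1}\|b\|_{V_2},\qquad\text{where }\vartheta\lesssim\sigma^2qL.$$

Because $\rho I\preceq V_j\preceq\rho\chi I$, every unit vector $a$ has a net point $a'$ with $\|a-a'\|_{V_j}\le\|a\|_{V_j}/8$. Expanding $a^\top Xb$ around net points gives

$$\|Z_1Z_2^\top\|\le(9/8)^2\vartheta+(1/8+9/64)\,\|Z_1Z_2^\top\|.$$

Hence $\|Z_1Z_2^\top\|\le2\vartheta$. ∎

From now on we work on the event that Lemma 2 holds for both buffers. The rest of the proof is deterministic.

**Lemma 3 (Gram proxy).** *For a sufficiently large absolute constant $c_0\ge1$:*

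*(a) $Y\mathbf e_i=\mu_i+f_i+\Pi^\perp z_i$, with $\|f_i\|\le\alpha$ and $\|z_i\|\le\zeta$.*

*(b) Some $\tilde M\in\mathbb R^{k\times r}$ satisfies $\|\tilde M-MO\|\le\nu$ and $\|G-\tilde M\tilde M^\top\|\le\tau$.*

*(c) $A\succeq2\tau I$, $\ A\succeq MM^\top$, and $\ \Pi^\perp A\Pi^\perp\preceq8\tau I$.*

*Proof.* (a) Write $y_s=\Theta^\top x_s+d_s+\eta_s$ with $\|d_s\|_\infty\le\varepsilon$. Then

$$Y\mathbf e_i=\mu_i+z_i+V^{-1/2}\sum_s\omega_s^2x_sd_{i,s}-2\rho V^{-1/2}\theta_i.$$

The matrix with columns $\omega_sV^{-1/2}x_s$ has norm at most 1. So the last two terms have norms at most $\varepsilon\sqrt m$ and $\sigma\sqrt{2/N}$. Let $f_i$ be their sum plus $\Pi z_i$.

(b) The same calculation for half $j$ gives

$$\Omega_j:=Y_j-M=V^{1/2}V_j^{-1/2}(Z_j+E_j),\qquad\|E_j\|\le\varepsilon\sqrt{Nm}+\sigma.$$

By Lemma 1, $\|V^{1/2}V_j^{-1/2}\|\le2$. Lemma 2 then gives $\|\Omega_jO\|\le\nu$ and

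$$\begin{aligned}\|\Omega_1\Omega_2^\top\|&\lesssim\sigma^2qL+\sigma\sqrt{(N+k)L}\,(\varepsilon\sqrt{Nm}+\sigma)+(\varepsilon\sqrt{Nm}+\sigma)^2\\&\lesssim\sigma^2qL+\sigma\varepsilon N\sqrt{mL}+\varepsilon^2Nm.\end{aligned}$$

The second line uses $\sigma\sqrt{kL}\,\varepsilon\sqrt{Nm}\le\sigma^2kL+\varepsilon^2Nm$. Thus $\|\Omega_1\Omega_2^\top\|\le\tau-\nu^2$.

Put $\bar\Omega=(\Omega_1+\Omega_2)O/2$ and $\tilde M=MO+\bar\Omega$. Since $M=MOO^\top$,

$$G=\tilde M\tilde M^\top-\bar\Omega\bar\Omega^\top+\tfrac12(\Omega_1\Omega_2^\top+\Omega_2\Omega_1^\top),$$

which proves (b).

(c) By (b), $\ 2\tilde M\tilde M^\top+2\tau I\preceq A\preceq2\tilde M\tilde M^\top+6\tau I$. For a unit vector $a$, we have $\|M^\top a\|^2\le2\|\tilde M^\top a\|^2+2\nu^2\le a^\top Aa$. If also $\Pi a=0$, then $\|\tilde M^\top a\|\le\nu$, so $a^\top Aa\le8\tau$. ∎

The difficult part of the noise is $\Pi^\perp z_i$. It can have norm of order $\sigma\sqrt k$, and adaptive sampling can correlate it with $A$. The next lemma controls it through the normal equation of the shrinkage step, with no independence argument.

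**Lemma 4 (Confidence without an eigengap).** *For all $i$ and $x$, $\ |(\hat\theta_i^{\rm sh}-\theta_i)^\top x|\le w^{\rm sh}(x)$. The width in (1) satisfies*

$$w^{\rm sh}(x)^2\le9\ell\lambda\|\Pi\tilde x\|^2+72\,\ell\tau\|\tilde x\|^2.\tag{7}$$

*Proof.* The ridge case follows from Lemma 3(a). For (1), put $a=F\tilde x$ and $b=\tilde x-a$. Then $\lambda a=Ab$, and hence

$$J:=\lambda\,\tilde x^\top F\tilde x=\lambda\|a\|^2+\|b\|_A^2=\min_{a'}\big\{\lambda\|a'\|^2+\|\tilde x-a'\|_A^2\big\}.\tag{8}$$

By Lemma 3(a),

$$(\hat\theta_i^{\rm sh}-\theta_i)^\top x=-b^\top\mu_i+a^\top f_i+a^\top\Pi^\perp z_i.$$

Each of the three terms is at most $\sqrt{\ell J}$ in absolute value.

- By (M2) and Lemma 3(c), $\mu_i\mu_i^\top\preceq\ell MM^\top\preceq\ell A$. So $|b^\top\mu_i|\le\sqrt\ell\,\|b\|_A\le\sqrt{\ell J}$.
- Since $\alpha^2\le\ell\lambda$, we have $|a^\top f_i|\le\alpha\sqrt{J/\lambda}\le\sqrt{\ell J}$.
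- Since $a=Ab/\lambda$, $\ \|A^{1/2}\Pi^\perp\|\le\sqrt{8\tau}$ and $\lambda\ge\zeta\sqrt{8\tau/\ell}$,
$$|a^\top\Pi^\perp z_i|=\lambda^{-1}|b^\top A\Pi^\perp z_i|\le\lambda^{-1}\sqrt J\,\sqrt{8\tau}\,\zeta\le\sqrt{\ell J}.$$

The total is at most $3\sqrt{\ell J}=w^{\rm sh}(x)$. Taking $a'=\Pi\tilde x$ in (8) gives (7). ∎

**Lemma 5 (Confidence after truncation).** *For all $i$ and $x$, $\ |(\hat\theta_i^{\rm tr}-\theta_i)^\top x|\le w^{\rm tr}(x)$.*

*Proof.* Write $\hat\Pi^\perp=I-\hat\Pi$ and $h=\|\hat\Pi^\perp\tilde M\|$. By Weyl's inequality, all eigenvalues of $G$ after the $r$-th lie in $[-\tau,\tau]$. Therefore $\|\hat\Pi^\perp\tilde M\tilde M^\top\|\le2\tau$. This gives $h^2\le2\tau$ and $h\,s_r(\tilde M)\le2\tau$.

Also $s^2\le2s_r(\tilde M)^2+6\tau$, so $h^2s^2\le20\tau^2$. By (M2),

$$\|\hat\Pi^\perp\mu_i\|\le\sqrt\ell\,\|\hat\Pi^\perp MO\|\le\sqrt\ell\,(\nu+5\tau/s).$$

Next, $s^2\hat\Pi\preceq A$ and Lemma 3(c) give $\|\hat\Pi\Pi^\perp\|\le\sqrt{8\tau}/s$. Substitute these bounds into

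$$\hat\Pi Y\mathbf e_i-\mu_i=-\hat\Pi^\perp\mu_i+\hat\Pi f_i+\hat\Pi\Pi^\perp z_i,$$

and take the inner product with $\tilde x$. ∎

**Exploration bound.** Suppose there are $m\ge1$ exploration rounds, the last at time $t_*$. The quantities $\alpha,\tau,\lambda$ are nondecreasing in the buffer size, so we bound them by their values at size $m$.

If $D<k^2$, sum (7) over the explorations inserted into $\mathcal B^{\rm exp}$ with weight one. Lemma 1 gives

$$\sum w^{\rm sh}(x_t)^2\lesssim L\big(r\alpha^2+r\zeta\sqrt{\ell\tau}+k\ell\tau\big)\lesssim L\big(\sigma^2r^2L+k\ell\tau\big).$$

Here we used $r\zeta\sqrt{\ell\tau}=c_0(\sigma r\sqrt L)\sqrt{k\ell\tau}$ and $r\varepsilon^2m\le k\ell\tau$. The mixed term in $k\ell\tau$ satisfies

$$k\ell N\sigma\varepsilon\sqrt{mL}\le\sigma^2DL+(k\ell N)^2\varepsilon^2m/D.$$

So, for an absolute constant $C_1$,

$$\sum w^{\rm sh}(x_t)^2\le C_1\big(\sigma^2DL^2+\Gamma^2\varepsilon^2Lm\big).\tag{9}$$

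If $D=k^2$, the sum is at most $2kL(\alpha+\zeta)^2$, and (9) holds again. Fix $c_1=\sqrt{2C_1}$.

The sum has at least $m-7kL$ terms, each exceeding $\Delta_{t_*}^2$. Hence

$$(m-7kL)\Delta_{t_*}^2\le C_1\sigma^2DL^2+m\Delta_{t_*}^2/2.$$

Since $B\sigma^2DL^2\le t_*\Delta_{t_*}^3$, it follows that

$$Bm\le14BkL+2C_1t_*\Delta_{t_*}.\tag{10}$$

**Regret decomposition.** Every round costs at most $2(B+\varepsilon)$. If all utility estimates on a menu have error at most $w$, then the estimate of $\Phi_t$ has error at most $2w$, and its minimizer has regret at most $4w$. By Lemmas 4 and 5, a certified round therefore costs at most

$$4\min\{\Delta_t,\bar w_t^{\rm tr}\}+4\varepsilon.\tag{11}$$

Together, (10) and (11) give $R_n\lesssim BkL+\varepsilon n+t_*\Delta_{t_*}+\sum_t\Delta_t$. Since $t_*\Delta_{t_*}\le\sum_t\Delta_t$, this proves (3).

**Excited runs.** Let $T_1=T_0+1+28kLH^2/\gamma$, and consider $\mathcal B^{\rm all}$ at the start of a round $t>T_1$. At most $7kL$ of its pairs are downweighted, so

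$$V\succeq\big(\gamma(t-1)-7kLH^2\big)I\succeq(\gamma t/4)I.$$

Thus $\|\tilde x\|\le2H/\sqrt{\gamma t}$ on the menu. By Lemma 3(c), $s^2\ge s_r(M)^2\ge N\gamma_\phi\gamma t/8$.

We now bound the radius in (2). First,

$$\alpha+\sqrt\ell\,\nu\lesssim\sigma\sqrt{(r+\ell k)L}+\varepsilon\sqrt{\ell Nt}.$$

Since $s^2\ge2\tau$, the part of $\tau$ proportional to $\varepsilon^2$ contributes $O(\varepsilon\sqrt{\ell Nt})$ to $\sqrt\ell\,\tau/s$. Since $\sqrt\tau\lesssim\sigma\sqrt{(N+k)L}+\varepsilon\sqrt{Nt}$, the rest of the numerator in (2) is

$$O\Big(\sigma^2qL+\sigma\varepsilon\sqrt{NtL(k+\ell N)}\Big).$$

Consequently,

$$\bar w_t^{\rm tr}\lesssim\sigma H\sqrt{\frac{(r+\ell k)L}{\gamma t}}+\varepsilon H\sqrt{\frac{\ell N}{\gamma}}+\frac{\sigma^2HqL}{\gamma t\sqrt{N\gamma_\phi}}+\frac{\sigma\varepsilon H\sqrt{(k+\ell N)L}}{\gamma\sqrt{\gamma_\phi t}}.\tag{12}$$

**Combining.** Rounds up to $T_1$ cost at most $2BT_1+2\varepsilon n$. For later certified rounds, sum (11) using (12). If any exploration occurs after $T_1$, then $t_*>T_1$ and $\Delta_{t_*}<\bar w_{t_*}^{\rm tr}$. By (10), all explorations then cost $O(BkL+t_*\bar w_{t_*}^{\rm tr}+\varepsilon n)$. The right side of (12), multiplied by $t$, is nondecreasing, so we may bound this cost at $t=n$. Adding the three contributions gives (4). ∎

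### B.3 Proof of Theorem 2

By rescaling, assume $S=H=2$, so that $\gamma\le1/k$. For part (a), set $\gamma=0$ in the construction.

We define a prior over admissible instances and bound the Bayes regret $R$ of an arbitrary coordinator. The amplitude $a>0$ is chosen at the end and tends to zero as $E\to\infty$. In particular, we may assume $aT\le1/3$ and $E\ge2k$.

**A code.** Every coordinate subspace of dimension $p\ge1$ contains a set $\mathcal C$ of unit vectors with pairwise inner products at most $1/128$ and

$$|\mathcal C|\ge\max\{2,e^{c_2p}\},\qquad c_2=2^{-15}.$$

To construct it, select greedily from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, each selection excludes at most a fraction $e^{-c_2p}$ of the cube. Draw $v$ uniformly from $\mathcal C$.

**Participants.** Let $g=\lceil4/\ell\rceil\le5/\ell$. We use two families. In each, unlisted participants have $\theta_i=0$.

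*Family I.* The code uses coordinates $3,\dots,r$, so $p=r-2\ge r/3$. Set $\theta_1=\mathbf e_1+av$. Include $g$ copies each of $\mathbf e_1$, of $\mathbf e_2$, and of $\mathbf e_2\pm\mathbf e_j$ for $3\le j\le r$. This uses at most $2rg\le N$ participants.

*Family II, for $k\ge2r$.* The code uses coordinates $r+1,\dots,k$, so $p=k-r\ge k/2$. Set $\theta_1=\mathbf e_1+\mathbf e_3+av$, and include $g$ copies of each $\mathbf e_j$ with $j\le r$ and $j\ne3$. This uses at most $rg\le N/2$ participants. Add $N'=\lceil N/2\rceil$ *hidden* participants with

$$\theta_i=\xi_i\kappa(\mathbf e_3+av),\qquad\kappa^2=4/(\ell N')\le1,$$

where the $\xi_i$ are independent uniform signs.

In both families, $\|\theta_i\|\le2$ and $\Theta$ has rank $r$. The leading $r\times r$ block of $\Theta\Theta^\top$ dominates $(4/\ell)I$, so the instances are admissible.

**Menus.** Each odd episode offers the single plan $2\sqrt{\gamma k}\,\mathbf e_j$, where $j$ cycles through $[k]$. Every cycle of $2kT$ rounds contributes $4\gamma kT\,I$ to the Gram matrix through these plans. So every run is $(\gamma,2kT)$-exciting, and odd episodes contribute at most $4\gamma n$ to $\sum_t(v^\top x_t)^2$.

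At the start of an even episode, let $\Sigma=\mathbb E[vv^\top\mid\text{history}]$ and $c_3=2\log(641)/c_2$. For part (a), let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $c_3/p$. For part (b), let $P=0$. Draw fresh fair bits $(b_{v'})_{v'\in\mathcal C}$. The menu consists of

$$x^0=-a\mathbf e_1,\qquad x^1=-\tfrac32a\mathbf e_2,\qquad\text{and the queries }\ -\mathbf e_2+(I-P)v'\ \text{ with }b_{v'}=1.$$

Let $\mu=\max\{0,\max_{b_{v'}=1}v^\top(I-P)v'\}\le1$. Participant 1 has optimum $a\mu$. Hidden participants have optimum at most $a$ and utility zero on $x^0$ and $x^1$. All other participants have optimum zero. Therefore

$$\Phi(x^0)=a(1+\mu),\qquad\Phi(x^1)=\tfrac32a,\qquad\Phi(\text{query})\ge1.$$

Each query costs at least $1/2$, so the expected number of queries is at most $2R$.

Call a codeword $v$ *good* if $\|Pv\|\le1/4$. For good $v$, the case $b_v=1$ gives $\mu\ge15/16$, and the case $b_v=0$ gives $\mu\le1/128+1/4$. In both cases, every plan other than $x^{b_v}$ has regret at least $a/5$.

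Within an even episode, define the *ghost run* by deleting every term containing $v^\top x_t$ from that episode's feedback, keeping all randomness unchanged. Given the earlier history and the bits, the ghost plans $x_t^\circ$ are independent of $v$. The real and ghost plans agree up to and including the first query.

**Lemma 6 (Reduction to list decoding).** *Each even episode has a list $\mathcal L\subset\mathcal C$, determined by the earlier history, such that $|\mathcal L|\le|\mathcal C|^{1/2}$ and the episode's expected regret is at least $(aT/20)\,\mathbb P(v\notin\mathcal L)$.*

*Proof.* Let $\mathcal L$ contain all codewords that are not good, together with a good codeword of largest posterior mass if one exists.

Since $\operatorname{tr}\Sigma=1$, the rank $h$ of $P$ is at most $p/c_3$. If $h=0$, then $|\mathcal L|=1$. Otherwise take a $1/2$-net of the unit sphere in the range of $P$, with at most $5^h$ points. Every codeword that is not good has inner product above $1/8$ with some net point. If $j$ codewords share such a point, the squared norm of their sum lies between $j^2/64$ and $j+j^2/128$. So $j\le128$, and

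$$|\mathcal L|\le128\cdot5^h+1\le641^h\le|\mathcal C|^{1/2}.$$

The episode's regret is at least

$$\frac a5\sum_t\mathbf 1\{v\text{ is good and }x_t^\circ\ne x^{b_v}\}.$$

Indeed, if there is no query then the two runs coincide, and a single query already costs $1/2\ge aT/5$.

Given the history and the bits, let $\pi_0$ and $\pi_1$ be the posterior masses of the good codewords with bits 0 and 1. Put $\pi=\pi_0+\pi_1$; the case $\pi=0$ is trivial. Each indicator has conditional mean at least $\min\{\pi_0,\pi_1\}\ge\pi_0\pi_1/\pi$.

Let $\pi_{\max}$ be the largest mass of a good codeword. Averaging over the bits gives $\mathbb E[\pi_0\pi_1]\ge\pi(\pi-\pi_{\max})/4$. Finally, $\pi-\pi_{\max}=\mathbb P(v\notin\mathcal L\mid\text{history})$. ∎

**Lemma 7 (Signal energy).** *For sufficiently large $E$,*

$$\mathbb E\sum_t(v^\top x_t)^2\le\begin{cases}2(c_3+1)R/p&\text{in part (a)},\\ 4\gamma n+2R&\text{in part (b)}.\end{cases}$$

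*Proof.* The plans $x^0$ and $x^1$ contribute nothing, and each query contributes at most 1. This proves case (b).

For case (a), odd episodes contribute nothing. Fix an even episode and sum over its rounds:

$$f=\sum_t\Big((v^\top x_t)^2-\frac{c_3}{p}\,\mathbf 1\{x_t\text{ is a query}\}\Big).$$

Every query $x$ has $x^\top\Sigma x\le c_3/p$. So $f$ has nonpositive mean in the ghost run.

Condition on $v$, the signs, and everything up to the choice of the first query. The laws of the remaining real and ghost runs then have KL divergence at most $Ta^2(1+4/\ell)/(2\sigma^2)$. Also $|f|\le(1+c_3)T$. By Pinsker's inequality, once $a$ is small enough, the real run satisfies

$$\mathbb Ef\le p^{-1}\,\mathbb P(\text{the episode contains a query}).$$

The required bound on $a$ does not depend on the coordinator. Summing over episodes proves case (a). ∎

**Change of measure.** Let $\mathcal E$ be a positive number at least 100 times the expected energy in Lemma 7. Put

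$$\psi=\frac{a^2\mathcal E}{\sigma^2},\qquad u_t=(v^\top x_t)\,\mathbf 1\Big\{\sum_{s\le t}(v^\top x_s)^2\le\mathcal E\Big\}.$$

Let $\mathbb P'$ be the joint law of $v$ and the history when $v^\top x_t$ is replaced by $u_t$ in all feedback. Let $\mathbb P_0$ be the law when it is replaced by zero. The rules for menus and lists remain the same functions of the history.

We have $\sum_tu_t^2\le\mathcal E$. By coupling and Markov's inequality, $\mathbb P$ and $\mathbb P'$ are within $0.01$ in total variation. Under $\mathbb P_0$, the codeword $v$ is independent of the history.

**Lemma 8 (Information).** *The divergence $\mathrm{KL}(\mathbb P'\|\mathbb P_0)$ is at most $\psi/2$ in Family I and at most $3\psi/\ell$ in Family II. In Family II with $\gamma=0$, it is also at most $\psi+32\psi^2/(\ell^2N)$.*

*Proof.* The chain rule for Gaussian observations gives $\psi/2$ in Family I. In Family II, revealing the signs can only increase the divergence, which is then at most $(1+N'\kappa^2)\psi/2\le3\psi/\ell$.

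Now let $\gamma=0$ in Family II. Coordinate 3 is never played, so the hidden participants report pure noise under $\mathbb P_0$. Define

$$\beta_t=\frac{a\kappa u_t}{\sigma},\qquad\Lambda=\sum_t\beta_t^2\le\bar\Lambda:=\kappa^2\psi,\qquad X_i=\sum_t\frac{\beta_ty_{i,t}}{\sigma}.$$

Given $v$, average the likelihood ratio over the signs. The result is participant 1's Gaussian likelihood ratio times $\prod_ie^{-\Lambda/2}\cosh X_i$, where $i$ ranges over the hidden participants.

Under $\mathbb P'$, we have $X_i=\xi_i\Lambda+W_i$, where $W_i=\sum_t\beta_t\eta_{i,t}/\sigma$. Orthogonality of martingale increments gives

$$\mathbb E'W_i^2=\mathbb E'\Lambda,\qquad\mathbb E'\Big(\sum_i\xi_iW_i\Big)^2=N'\,\mathbb E'\Lambda.$$

Using $\log\cosh x\le x^2/2$ and then Cauchy–Schwarz,

$$\begin{aligned}\mathrm{KL}(\mathbb P'\|\mathbb P_0)&\le\frac\psi2+\frac{N'}2\mathbb E'\Lambda^2+\mathbb E'\Big[\Lambda\sum_i\xi_iW_i\Big]\\&\le\frac\psi2+\frac{N'\bar\Lambda^2}2+\bar\Lambda\sqrt{N'\bar\Lambda}\ \le\ \frac\psi2+N'\bar\Lambda^2+\frac{\bar\Lambda}2.\end{aligned}$$

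Finally, $\bar\Lambda\le\psi$ and $N'\bar\Lambda^2\le32\psi^2/(\ell^2N)$. ∎

**Combining.** Take $\psi=c_4\psi_*$, where $c_4$ is a small absolute constant and $\psi_*$ is one of

$$r\ \ \text{(Family I)},\qquad\ell k\ \ \text{(Family II)},\qquad\min\{k,\ell\sqrt{Nk}\}\ \ \text{(Family II with }\gamma=0).$$

In each case Lemma 8 gives $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le c_2p/3\le\frac13\log|\mathcal C|$.

Every list from Lemma 6 has $\mathbb P_0(v\in\mathcal L)\le|\mathcal C|^{-1/2}$. Suppose $\mathbb P'(v\in\mathcal L)\ge0.98$. The binary entropy of $0.98$ is below $0.1$, so data processing would give

$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\ge0.49\log|\mathcal C|-0.1>\tfrac13\log|\mathcal C|,$$

a contradiction. Hence $\mathbb P(v\notin\mathcal L)\ge0.01$. There are at least $E/3$ even episodes, so Lemma 6 yields

$$R\ge an/6000.\tag{13}$$

It remains to choose a target $\bar R$ and the budget $\mathcal E$. These determine $a=\sigma\sqrt{c_4\psi_*/\mathcal E}$. In both parts, either $R>\bar R$, or Lemma 7 validates the budget and (13) holds. Thus $R\ge\min\{\bar R,\ an/6000\}$.

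*Part (a).* Take $\bar R=(\sigma^2p\psi_*)^{1/3}n^{2/3}$ and $\mathcal E=200(c_3+1)\bar R/p$. Then $a\asymp\bar R/n\to0$, and $R\gtrsim\bar R$.

If $k\ge2r$, the three choices of $\psi_*$ make $p\psi_*$ of order $r^2$, $\ell k^2$ and $\min\{k^2,\ell k\sqrt{Nk}\}$. These three quantities sum to at least $D$, so one choice has $p\psi_*\gtrsim D$. If $k<2r$, then $D\le4r^2$ and Family I suffices.

*Part (b).* Take $\bar R=\gamma n$ and $\mathcal E=600\gamma n$. Then $a\asymp\sigma\sqrt{\psi_*/(\gamma n)}\to0$, and $R\gtrsim\sigma\sqrt{\psi_*n/\gamma}$ for large $E$.

If $k\ge2r$, use the larger of $\psi_*=r$ and $\psi_*=\ell k$. If $k<2r$, then $r+\ell k\le3r$ and Family I suffices. Since $P=0$, the menus can be drawn in advance.

In each part, some instance in the support of the prior has expected regret at least $R$. Undoing the rescaling proves Theorem 2. ∎
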